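# HOW OFTEN DOES DATA DELETION CHANGE THE SELECTED MODEL?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deleting one training observation can change the model chosen by validation, however large the sample. We determine how often this happens. When $n$ observations are removed in random batches of size $s$, a menu of $K$ quadratic learners in dimension $p$ changes its winner at most $32K^2p\sqrt{n/s}$ times in expectation, for every dataset. For logistic regression and other analytic losses, the count is $O(\sqrt{n/s})$ under every fixed distribution with bounded features. Neither result assumes a validation margin. No sublinear logistic bound holds uniformly over datasets, because two one-parameter logistic learners can realize any assignment of winners to subsamples. Such behavior requires extremely small score gaps. For single deletions and small $\gamma$, the worst-case expected number of reselections with gap at least $\gamma$ is $\Theta(\min\{n,\sqrt n\log(1/\gamma)/\log n\})$, independently of dimension. The fixed-distribution law fails for infinitely differentiable convex losses. A fine regularization grid can also be much less stable than the interval it discretizes.

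## 1 INTRODUCTION

*Certified Data Attribution After Model Reselection* (Anonymous, 2027) attributes predictions to a procedure that refits a menu of learners after a deletion and then repeats validation. Its Proposition 1 shows that removing one of $n$ observations can move the selected prediction by a constant. That example lies near a selection boundary, and its authors make no claim about frequency. Their experiments find reselection in 12–19% of queries.

We ask whether the frequency obeys a general law. Stability of each candidate settles the matter when one candidate has a clear lead. It says little when scores are tied to first or higher order, since the selection boundary may then be singular or have many closely spaced sheets.

For the standard smooth losses, we find that the average reselection probability is at most of the order of the square root of the deletion fraction. The sense in which this holds depends on the loss.

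| Loss | Data | Worst expected count over $n$ single deletions |
|---|---|---|
| Quadratic | Arbitrary | $\Theta(\min\{n,p\sqrt n\})$ |
| Analytic | Fixed distribution | $\Theta(\sqrt n)$ |
| Analytic | Arbitrary, counting gaps $\ge\gamma$, for small $\gamma$ | $\Theta(\min\{n,\sqrt n\log(1/\gamma)/\log n\})$ |
| Analytic | Arbitrary | $n-1$ |
| $C^\infty$ convex | Fixed distribution | $\Theta(n)$ |

The table holds menu size and regularization fixed.

The upper bounds use the recent sensitivity bound for polynomial threshold functions (OpenAI, 2026). It applies directly to quadratic losses. Logistic scores are not polynomials in the deletion pattern, and they require two further results. We represent the scores as holomorphic functions of a Hilbert-space mean, on a ball whose radius does not depend on dimension. We then prove a small-ball estimate whose rate does not depend on the order of a tie. The lower bounds are explicit learning problems.

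## 2 THE DELETION PATH AND ITS RESELECTIONS

We use the counterfactual of Anonymous (2027). For a nonempty subsample $S$ of $D=(z_1,\dots,z_n)$, candidate $h\in\{1,\dots,K\}$ fits

$$\theta_h(S)=\arg\min_\theta\ \frac1{|S|}\sum_{i\in S}\ell_h(z_i,\theta)+\frac{\lambda_h}2\|\theta\|^2,\qquad\lambda_h>0. \tag{1}$$

Its score is $v_h(S)=V_h(\theta_h(S))$, where $V_h$ averages $\ell_h$ over a fixed validation sample. The winner $h^*(S)$ is the first index of minimum score, and $F(S)$ is its output. Candidates may use different features.

Let $n=Bs$ with $B\ge2$. Order $D$ uniformly at random and let $D_m$ contain the first $m$ observations. Deleting $s$ observations at a time visits $D_{Bs},\dots,D_s$. Define

$$N=\#\{2\le b\le B:\ h^*(D_{bs})\ne h^*(D_{(b-1)s})\}.$$

A bound $\mathbb EN=O(\sqrt B)$ says that a deletion at a uniformly chosen stage causes reselection with probability $O(\sqrt{s/n})$. Let $N_\gamma$ count only those reselections for which the scores of the old and new winners differ by at least $\gamma$ on at least one of the two samples.

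We consider two classes of losses.

**(Q)** Each $\ell_h(z,\cdot)$ is a convex quadratic in at most $p$ variables.

**(A)** Each loss has the form $\ell_h(z,\theta)=\varphi_{h,z}(x_h(z)^\top\theta)$ with $\|x_h(z)\|\le1$ and $\varphi_{h,z}$ convex. The derivative $\varphi_{h,z}'$ extends holomorphically to $|\operatorname{Im}u|<1$ and has modulus at most one there.

Logistic loss satisfies (A), since $|1+e^u|>1$ on this strip. Write $\sigma(u)=(1+e^{-u})^{-1}$ and $\lambda=\min\{1,\lambda_1,\dots,\lambda_K\}$. Constants $c,C>0$ are absolute unless stated otherwise.

**Why average over stages.** No distribution-free bound tends to zero at one prescribed sample size. In the ridge example of Anonymous (2027, Appendix A.2), a positive mean response selects the larger regularizer exactly when it exceeds one. Let the response be $2$ with probability $1/n$ and $1-1/(n-3/2)$ otherwise. With probability tending to $1/e$, exactly one response equals $2$. The mean is then below one, and deleting any other observation raises it above one.

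## 3 SQUARE-ROOT LAWS WITHOUT A MARGIN

**Theorem 1 (Quadratic losses, arbitrary data).** *Under (Q), every training and validation sample satisfies*

$$\mathbb EN\le32K^2p\sqrt{n/s}.$$

*For $s=1$, $p\ge2$ and all large $n$, some problem with a shared loss and regularization menu $(1,3)$ has $\mathbb EN\ge c\min\{n,p\sqrt n\}$.*

The upper bound involves neither the scale of the data nor the regularizers. After denominators are cleared, each score comparison is a polynomial inequality of degree at most $4p$ in the retention indicators. Appendix A proves the upper bound. Appendices D and E contain all lower bounds.

**Theorem 2 (Analytic losses, any fixed distribution).** *Assume (A) and let the observations be i.i.d. from any distribution $P$. There is a constant $C_P$, depending only on $P$, the menu and the validation sample, such that for all $n$ and $s$,*

$$\mathbb EN\le C_P\sqrt{n/s}.$$

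Population ties of every order are allowed. The rate is attained for $s=1$ when the winner follows the majority of fair labels. Appendix C gives the proof. It combines a small-ball estimate for the score gaps with the uniform result of the next section.

**Consequence for attribution.** Take $s=1$ and $F(\varnothing)=0$. Suppose outputs lie in $[0,1]$ and each candidate's output moves by at most $L/m$ when one of $m$ observations is deleted. A Data Shapley value $\phi_i$ is an expected increment along the random order (Ghorbani & Zou, 2019). Hence

$$\sum_i|\phi_i|\le\mathbb E\sum_{m=1}^n|F(D_m)-F(D_{m-1})|\le1+L\log n+\mathbb EN.$$

The total absolute attribution of the complete procedure is therefore $O(\sqrt n)$ under Theorem 1, and $O(\sqrt n)$ in expectation under Theorem 2.

## 4 UNIFORM BOUNDS AND THEIR LIMITS

### 4.1 The score gap enters through its logarithm

The constant in Theorem 2 cannot be uniform over problems.

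**Proposition 3 (Logistic reselection is universal).** *For every $n$ there are a training sample and two one-parameter logistic candidates, satisfying (A) with $\lambda_1=\lambda_2=1$, with the following property. Every map from nonempty subsamples to $\{1,2\}$ equals $h^*$ for some validation sample.*

Choosing the parity of $|S|$ makes every single deletion change the winner. The next theorem determines how small the score gaps must be for frequent reselection to occur.

**Theorem 4 (Sharp dimension-free dependence on the gap).** *Assume (A), $n\ge32$ and $0<\gamma<1$. Every training and validation sample satisfies*

$$\mathbb EN_\gamma\le16K^2\left\lceil\frac{5\log(1/\gamma)}{\log n}\right\rceil\sqrt B+CK\lambda^{-4}B^{2/5}\log(eB). \tag{2}$$

*Conversely, let $s=1$, let $n$ be large and let $\gamma\le n^{-34}$. Some pair of one-parameter logistic candidates, with $\lambda_1=\lambda_2=1$ and $O(\sqrt n)$ validation observations, has*

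$$\mathbb EN_\gamma\ge c\min\left\{n,\ \sqrt n\,\frac{\log(1/\gamma)}{\log n}\right\}.$$

For comparison, strong convexity shows that one deletion from $m$ observations moves each score by at most $2/(\lambda m)$. This gives $N_\gamma\le4/(\lambda\gamma)$, which is vacuous at $\gamma=1/n$. Bound (2) remains $O(\sqrt n)$ at $\gamma=n^{-100}$. For fixed $K$ and $\lambda$, linearly many reselections require gaps of size $\exp(-\Omega(\sqrt n\log n))$. The proof is in Appendix B.

**Corollary 5 (Negligible perturbations restore uniformity).** *Assume (A), $n\ge32$ and $a\ge1$. Add to each score an independent uniform offset in $[0,n^{-a}]$, held fixed along the path. Then every dataset satisfies*

$$\mathbb EN\le CK^2a\sqrt B+CK\lambda^{-4}B^{2/5}\log(eB).$$

### 4.2 Smoothness does not replace analyticity

**Proposition 6 (A smooth loss with persistent reselection).** *There are a $C^\infty$ convex regression loss, two one-parameter candidates, two validation observations and a two-point distribution with the following property. At every large sample size, deleting a random observation changes the winner with probability at least $c$.*

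No part of this problem depends on $n$. Its score gap oscillates infinitely often near the population fit, which analyticity rules out.

### 4.3 A grid can be less stable than the continuum

On a dense menu, a change of winner may barely affect the prediction. We therefore consider the output variation $\mathrm{TV}=\sum_{b=2}^B|F(D_{bs})-F(D_{(b-1)s})|$.

**Proposition 7 (Continuous and gridded tuning).** *Let the candidates share a loss satisfying (Q) and a linear output whose fitted values lie in $[0,1]$. If the smallest optimal regularizer is selected from a compact interval in $(0,\infty)$, then $\mathbb E\,\mathrm{TV}\le C_p\sqrt B$, where $C_p$ depends only on $p$. For $s=1$ and large $n$, one such problem with $p=2$ has, for every $2\le K\le\sqrt n$, a $K$-point submenu with $\mathbb E\,\mathrm{TV}\ge cK\sqrt n$.*

The validation curve in the example has two equally deep minima. Deletion moves both of them, and the grid favors whichever is better aligned with a grid point. Thus at least linear dependence on $K$ is necessary, even for outputs.

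## 5 RELATED WORK AND SCOPE

Anonymous (2027) defines the target studied here and certifies individual queries. Stability of a fixed regularized learner is classical (Bousquet & Elisseeff, 2002). The closest assumption-free guarantees for selection use bagging and an inflated argmax (Soloff et al., 2024; Adrian et al., 2024). They cover black-box learners at each sample size, but they alter the procedure, return sets of models, and depend polynomially on the inverse inflation tolerance. Our theorems concern the unmodified validation winner. Bayle et al. (2025) study a different property, the relative stability of loss differences in cross-validation.

Square-root counts are known for sign changes of random walks (Erdős & Hunt, 1953) and for leader changes among perturbed additive scores (Devroye et al., 2013). Refitted scores are not additive in the observations. Holding one perturbation fixed, as in Corollary 5, follows Kalai & Vempala (2005).

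The sensitivity inequality is an input to our results. It was conjectured by Gotsman & Linial (1994), proved up to logarithmic factors for fixed degree by Kane (2014), and proved in the form used here in a preprint of OpenAI (2026). The idea of deriving anti-concentration from sensitivity bounds is also inherited from Kane and from Meka et al. (2016). Lemma 10 carries it to analytic functions of Hilbert-space means. Our matching lower bounds realize Gotsman and Linial's symmetric polynomials as validation gaps.

The results are rates, and their constants are too large to predict the percentages reported by Anonymous (2027). We do not determine whether the dependence on menu size is $K$ or $K^2$, or whether Theorem 2 holds without averaging over stages. The lower bound of Theorem 1 uses observations with several least-squares rows, so the dependence on $p$ may be smaller for single-row ridge regression. The logistic lower bounds select between two feature maps.

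## REFERENCES

M. Adrian, J. A. Soloff, and R. Willett. Stabilizing black-box model selection with the inflated argmax. arXiv:2410.18268, 2024.

Anonymous. Certified data attribution after model reselection. Submission to ICLR, 2027.

A. Bayle, L. Janson, and L. Mackey. The relative instability of model comparison with cross-validation. arXiv:2508.04409, 2025.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.

L. Devroye, G. Lugosi, and G. Neu. Prediction by random-walk perturbation. *COLT*, 2013.

P. Erdős and G. A. Hunt. Changes of sign of sums of random variables. *Pacific J. Math.*, 3, 1953.

A. Ghorbani and J. Zou. Data Shapley: Equitable valuation of data for machine learning. *ICML*, 2019.

C. Gotsman and N. Linial. Spectral properties of threshold functions. *Combinatorica*, 14, 1994.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 71, 2005.

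D. M. Kane. The correct exponent for the Gotsman–Linial conjecture. *Computational Complexity*, 23, 2014.

R. Meka, O. Nguyen, and V. Vu. Anti-concentration for polynomials of independent random variables. *Theory of Computing*, 12, 2016.

OpenAI. Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math, 25 September 2026.

J. A. Soloff, R. F. Barber, and R. Willett. Building a stable classifier with the inflated argmax. *NeurIPS*, 2024.

## A POLYNOMIAL COMPARISONS ALONG A RANDOM ORDER

We use the following result.

**Sensitivity bound (OpenAI, 2026, Theorem 1.1).** *Let $Q$ be a real polynomial of degree at most $d$ on $\{0,1\}^m$ and let $f=\mathbf 1\{Q\ge0\}$. For uniform $w$, with $w^{\oplus i}$ denoting a flip of bit $i$,*

$$\sum_{i=1}^m\Pr\{f(w)\ne f(w^{\oplus i})\}\le8d\sqrt m. \tag{3}$$

Identify a subsample with its indicator vector $w\in\{0,1\}^n$.

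**Lemma 8 (Sign changes along the path).** *If $\deg Q\le d$, the expected number of changes of $\mathbf 1\{Q\ge0\}$ along the deletion path is at most $16d\sqrt B$.*

*Proof.* Condition on the unordered partition into batches. Then $Q$ has degree at most $d$ in the $B$ batch indicators. Order the batches by independent uniform times in $[0,1]$. The expected count is at most $\int_0^1J(q)\,dq$, where $J(q)$ sums over $i$ the probability that batch $i$ is pivotal when each other batch is present independently with probability $q$.

For $q\le1/2$, declare each batch free with probability $2q$, discard the others, and retain each free batch with probability $1/2$. The left side of (3) for the free batches has expectation $2qJ(q)$. By (3) and Jensen's inequality, $2qJ(q)\le8d\sqrt{2qB}$. Therefore $\int_0^{1/2}J\le8d\sqrt B$. Complementing all indicators gives the same bound on $[1/2,1]$. ∎

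*Proof of the upper bound in Theorem 1.* Write $\ell_h(z_i,\theta)=\frac12\theta^\top H_{hi}\theta-b_{hi}^\top\theta+\text{const}$. For $w\ne0$, the matrix $M_h=\sum_iw_i(H_{hi}+\lambda_hI)$ is positive definite and $\theta_h=M_h^{-1}\sum_iw_ib_{hi}$. By Cramer's rule, $v_h(\det M_h)^2$ is a polynomial of degree at most $2p$. For $h<h'$, the polynomial

$$Q_{hh'}=(v_{h'}-v_h)(\det M_h)^2(\det M_{h'})^2$$

thus has degree at most $4p$. By the tie rule, a reselection between $h$ and $h'$ changes $\mathbf 1\{Q_{hh'}\ge0\}$. Sum Lemma 8 over the fewer than $K^2/2$ pairs. ∎

*Proof of the upper bound in Proposition 7.* The condition $F(S)\ge t$ is a first-order formula over the reals that depends only on $p$. Its free variables are $t$, $|S|$, the summed training coefficients, the validation and output coefficients, and the interval endpoints. By the Tarski–Seidenberg theorem, it is a Boolean combination of polynomial inequalities whose number and degrees depend only on $p$. Each free variable is constant or linear in $w$. Lemma 8 therefore bounds the expected number of changes of $\mathbf 1\{F\ge t\}$ by $C_p\sqrt B$. Integrate over $t\in[0,1]$. ∎

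## B ANALYTIC SCORES AND THE UNIFORM BOUND

**Lemma 9 (Dimension-free representation).** *Assume (A), let $\mu$ be any distribution of observations, and put $r=\lambda^2/64$. There is a bounded map $\zeta$ into a separable real Hilbert space with $\mathbb E_\mu\zeta=0$ and $\mathbb E_\mu\|\zeta\|^2\le4K/3$. There are also holomorphic functions $G_h$ on the complex ball $\|\xi\|<r$, real at real points, with $|G_h-G_h(0)|\le1/16$. Writing $\xi(S)=|S|^{-1}\sum_{i\in S}\zeta(z_i)$, we have*

$$v_h(S)=G_h(\xi(S))\quad\text{whenever }\|\xi(S)\|<r.$$

*Proof.* Fix $h$ and write $x=x_h(z)$. Let $\theta^\circ$ minimize $\mathbb E_\mu[\ell_h(z,\theta)-\ell_h(z,0)]+\lambda_h\|\theta\|^2/2$. For $\|e\|<1$, Cauchy's estimate gives

$$\nabla\ell_h(z,\theta^\circ+e)=\sum_{j\ge0}c_j(z)(x^\top e)^jx,\qquad|c_j(z)|\le1.$$

Define $\Phi_h(z)=(2^{-j}c_j(z)x^{\otimes(j+1)})_{j\ge0}$ in the Hilbert sum of the tensor powers with Frobenius norms. Then $\|\Phi_h(z)\|^2\le4/3$.

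For $\xi=(\xi_j)$ in the complexified sum, put $A_\xi(e)=\sum_j2^j\xi_j[e^{\otimes j}]$, contracting $j$ indices. Thus $A_{\Phi_h(z)}(e)=\nabla\ell_h(z,\theta^\circ+e)$. Take $\xi$ to be the mean of $\Phi_h-\mathbb E_\mu\Phi_h$ over $S$. By stationarity of $\theta^\circ$, the gradient of (1) at $\theta^\circ+e$ is

$$He+W(e)+A_\xi(e),$$

where $H=\mathbb E_\mu[c_1xx^\top]+\lambda_hI\succeq\lambda I$ and $W(e)=\mathbb E_\mu\sum_{j\ge2}c_j(x^\top e)^jx$.

Work on the complex ball $\|e\|\le\rho=\lambda/16$. There $W(0)=0$, and $W$ has Lipschitz constant at most $\sum_{j\ge2}j\rho^{j-1}\le4\rho$. Also $\|A_\xi(e)\|\le2\|\xi\|$, and $A_\xi$ has Lipschitz constant at most $8\|\xi\|$. For any complex $\|\xi\|<r$, the map

$$e\mapsto-H^{-1}\big(W(e)+A_\xi(e)\big)$$

therefore has values of norm at most $(4\rho^2+2r)/\lambda=3\rho/4$. Its Lipschitz constant is at most $(4\rho+8r)/\lambda\le3/8$.

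The iterates from zero are holomorphic in $\xi$ and converge uniformly. The fixed point $e(\xi)$ is thus holomorphic, real for real $\xi$, and zero at zero. When $\xi$ comes from $S$, strong convexity gives $\theta_h(S)=\theta^\circ+e(\xi)$.

Set $G_h(\xi)=V_h(\theta^\circ+e(\xi))$. Assumption (A) gives $|G_h(\xi)-G_h(0)|\le\|e(\xi)\|\le1/16$. Finally, take $\zeta=(\Phi_h-\mathbb E_\mu\Phi_h)_{h\le K}$ and let $G_h$ depend on block $h$. ∎

For $h<h'$, expand the gap $\Gamma=G_{h'}-G_h=\sum_j\Gamma_j$ into continuous homogeneous polynomials. Cauchy's estimate on complex lines gives $|\Gamma_j(\xi)|\le\frac18(\|\xi\|/r)^j$ for $j\ge1$. The Taylor polynomial $T_k=\sum_{j\le k}\Gamma_j$ therefore satisfies

$$|\Gamma(\xi)-T_k(\xi)|\le\tfrac14(\|\xi\|/r)^{k+1},\qquad\|\xi\|\le r/2. \tag{4}$$

*Proof of (2).* Apply Lemma 9 with $\mu$ the empirical distribution of $D$. Call stage $b$ bad if $\|\xi(D_{bs})\|>rn^{-1/5}$. Under sampling without replacement, distinct centered draws have nonpositive expected inner product. Hence $\mathbb E\|\xi(D_m)\|^2\le4K/(3m)$, and the expected number of bad stages is at most

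$$\sum_{b=1}^B\frac{4Kn^{2/5}}{3r^2bs}\le\frac{4K}{3r^2}B^{2/5}\log(eB).$$

Each bad stage affects at most two deletions. This accounts for the second term of (2).

Let $k=\lceil5\log(1/\gamma)/\log n\rceil$. At every other stage, (4) gives $|\Gamma-T_k|\le\gamma/4$ for all pairs. Consider a reselection counted by $N_\gamma$ between two such stages. Its gap is nonnegative at one stage, negative at the other, and has modulus at least $\gamma$ at one of them. Thus $\mathbf 1\{T_k\ge\tau\}$ changes for some $\tau\in\{-\gamma/2,\gamma/2\}$.

Both $|S|$ and $|S|\xi(S)$ are linear in $w$. Hence $|S|^k(T_k(\xi(S))-\tau)$ is a polynomial of degree at most $k$ in $w$. Apply Lemma 8 to these fewer than $K^2$ polynomials. ∎

*Proof of Corollary 5.* Offsets change only the constant term of $\Gamma$, so (2) holds conditionally on them. Take $\gamma=n^{-a-1}$. At any stage, the probability that some pair of perturbed scores lies within $\gamma$ is at most $K^2/n$. Hence $\mathbb E(N-N_\gamma)\le K^2$. ∎

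## C SMALL GAPS UNDER A FIXED DISTRIBUTION

**Lemma 10 (Small-ball estimate at a tie of any order).** *Apply Lemma 9 with $\mu=P$, and let $E$ be the closed span of the support of $\zeta$. Suppose some $\Gamma_j$ is not identically zero on $E$. Let $\xi_m$ be the mean of $m$ independent copies of $\zeta$. There are $c_1,C_1>0$, independent of $m$, such that*

$$\Pr\{\|\xi_m\|<r,\ |\Gamma(\xi_m)|\le c_1m^{-j}\}\le C_1/\sqrt m.$$

*Proof.* It suffices to treat large $m$. Chebyshev's inequality gives $\Pr\{\|\xi_m\|>m^{-1/4}\}=O(m^{-1/2})$. This settles $j=0$ by continuity. For $j\ge1$, put $k=4j$ and $T=T_k$.

*One replacement rarely leaves an interval.* Fix a closed interval $I$. Draw two independent samples of size $m$, and choose between them in each coordinate by a fair bit. Conditionally on the samples, $T$ evaluated at the chosen mean has degree at most $k$ in the bits. Apply (3) at both endpoints of $I$ and use the symmetry of the coordinates. Replacing one summand by an independent copy then changes $\mathbf 1\{T(\xi_m)\in I\}$ with probability at most $16k/\sqrt m$.

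*A mixed difference is often large.* Let $\zeta_i^0,\zeta_i^1$, for $i\le j$, be further independent copies. Put $\eta_i=\zeta_i^1-\zeta_i^0$ and $\mathcal A=D^j\Gamma(0)$. Suppose $\mathcal A(\eta_1,\dots,\eta_j)$ vanished almost surely. Integrating out the centered variables $\zeta_i^0$ would give $\mathcal A(\zeta_1^1,\dots,\zeta_j^1)=0$ almost surely. Continuity and multilinearity would then force $\mathcal A=0$ on $E^j$, contrary to assumption. Hence, for some $\kappa>0$, the event

$$\mathcal F=\{|\mathcal A(\eta_1,\dots,\eta_j)|\ge2\kappa\}$$

has probability at least $\kappa$.

For $\epsilon\in\{0,1\}^j$, form $\xi^\epsilon$ from $\xi_m$ by replacing summand $i$ with $\zeta_i^{\epsilon_i}$ for each $i\le j$. Then

$$\sum_\epsilon(-1)^{j-|\epsilon|}T(\xi^\epsilon)=m^{-j}\int_{[0,1]^j}D^jT\Big(\xi^0+\frac1m\sum_it_i\eta_i\Big)[\eta_1,\dots,\eta_j]\,dt.$$

If $\|\xi_m\|\le m^{-1/4}$ and $m$ is large, boundedness of $\zeta$ puts the integrand within $\kappa$ of $\mathcal A(\eta_1,\dots,\eta_j)$. On $\mathcal F$, some $\epsilon$ then satisfies $|T(\xi^\epsilon)|\ge3\tau$, where $\tau=\kappa(2m)^{-j}/3$.

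*Combining the estimates.* The event $\mathcal E=\{\|\xi_m\|\le m^{-1/4},\ |T(\xi_m)|\le2\tau\}$ is independent of $\mathcal F$. On their intersection, one of $2^j$ sequences of $j$ replacements takes $T$ out of $[-2\tau,2\tau]$. Thus

$$\kappa\Pr(\mathcal E)\le2^jj\cdot16k/\sqrt m.$$

By (4), $|\Gamma-T|=O(m^{-j-1/4})$ on $\|\xi\|\le m^{-1/4}$, which is at most $\tau$ for large $m$. The claim follows with $c_1=\kappa2^{-j}/3$. ∎

*Proof of Theorem 2.* We may assume $n\ge32$. Almost surely, every $\xi(D_m)$ lies in $E$. Call a pair tied if all its $\Gamma_j$ vanish on $E$. Such a pair has equal scores whenever $\|\xi\|<r$, so its later member cannot win there.

Apply Lemma 10 to every other pair. Choose $\gamma=c_2n^{-J}$, where $J\ge1$ bounds their exponents and $c_2\in(0,1)$ is at most each of their constants $c_1$. Conditionally on $D$, bound (2) gives $\mathbb EN_\gamma=O(\sqrt B)$, because $\log(1/\gamma)/\log n$ is bounded.

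A reselection at stage $b$ that $N_\gamma$ does not count has one of two causes. Either one of its two samples has $\|\xi\|\ge r$, or an untied pair has $|\Gamma(\xi(D_{bs}))|<\gamma$. By Chebyshev's inequality and Lemma 10, these events have total probability $O(b^{-1/2})$, uniformly in $s$. Summing over $b\le B$ completes the proof. ∎

## D QUADRATIC LOWER BOUNDS

From now on $s=1$. In the two-type constructions, $\lfloor n/2\rfloor$ observations have type $+$ and the rest have type $-$. Let $t_m$ be the proportion of type $+$ in $D_m$. Call a number *attainable* if it is a fraction in $[0,1]$ with denominator at most $n$.

**Lemma 11 (Level crossings).** *Let $u_1,\dots,u_k\in[1/2,1/2+10/\sqrt n]$ be unattainable and more than $4/n$ apart. For large $n$, in expectation at least $ck\sqrt n$ indices $m\in[n/4,n/2]$ have exactly one level between $t_{m-1}$ and $t_m$.*

*Proof.* For these indices $|t_m-t_{m-1}|\le1/m\le4/n$, so at most one level is crossed. Fix a level $u$ and put $j=\lfloor u(m-1)\rfloor$. If $j+1>um$, a count of $j$ in $D_{m-1}$ followed by type $+$ crosses $u$. Otherwise $j+1<um$, and a count of $j+1$ followed by type $-$ crosses $u$.

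Both counts lie within $6\sqrt n$ of the hypergeometric mean. By Stirling's formula, each has probability at least $c/\sqrt n$. Given either count, each next type has probability at least $1/3$. Sum over levels and indices. ∎

Distinct attainable numbers differ by at least $n^{-2}$. For $l\le\sqrt n$ we can therefore fix

$$u_l\in\Big[\frac12+\frac{6l}n,\ \frac12+\frac{6l+1}n\Big] \tag{5}$$

at distance at least $1/(2n^2)$ from every attainable number.

*Proof of the lower bound in Theorem 1.* Let $k=\min\{p-1,\lfloor\sqrt n\rfloor\}$. Let $H(t)$ be the symmetric tridiagonal matrix of order $k+1$ with unit diagonal and $(l,l+1)$ entry $(u_l-t)/4$. It is affine in $t$ and satisfies $H(t)\succeq I/2$ on $[0,1]$.

Give types $+$ and $-$ the losses $\frac12\theta^\top H(1)\theta-\theta_1$ and $\frac12\theta^\top H(0)\theta-\theta_1$, with subscripts now denoting coordinates. At proportion $t$, the fit is $(H(t)+\lambda_hI)^{-1}e_1$. Its last coordinate is

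$$\frac{\prod_{l=1}^k(t-u_l)}{4^k\det(H(t)+\lambda_hI)}.$$

This has modulus below one, and the modulus is larger for $\lambda_h=1$ than for $\lambda_h=3$. Under validation loss $(\theta_{k+1}-1)^2$, the first candidate thus wins exactly when the product is positive. Every crossing in Lemma 11 is a reselection. ∎

*Proof of the lower bound in Proposition 7.* Give type $-$ the loss $\frac12(\theta_1^2+2\theta_2^2)-\theta_1-\theta_2$, and give type $+$ twice this loss. With $y=\lambda_h/(1+t)$, the fit is $((1+y)^{-1},(2+y)^{-1})$. Take output $\theta_1$ and regularization interval $[1,6]$. Let the validation loss be the square of

$$1+8\theta_1-15\theta_2=\frac{(y-1)(y-3)}{(1+y)(2+y)}.$$

Put $q_l=1/2+9l/n$ for $l\le K$. Set $\lambda_l=1+q_l$ for odd $l$ and $\lambda_l=3(1+q_l)$ for even $l$.

On $|t-1/2|\le10/\sqrt n$, the residual of candidate $l$ is monotone in $t$. Uniformly there, its modulus is $(\kappa_l+o(1))|t-q_l|$, with $\kappa_l=2/9$ for odd $l$ and $\kappa_l=1/5$ for even $l$. On $[q_l,q_{l+1}]$ the winner therefore changes once, from $l$ to $l+1$, at a level more than $4/n$ from both endpoints. If that level is attainable, shift it slightly in the direction consistent with the tie rule. Each crossing changes the output by $1/4+o(1)$. Apply Lemma 11 to these $K-1$ levels. ∎

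## E LOGISTIC AND SMOOTH CONSTRUCTIONS

Each observation now has two scalar features, and candidate $h\in\{1,2\}$ uses feature $h$ with $\lambda_h=1$. The features agree on the training data, so the candidates share a fit $\theta$. In the logistic constructions, labels are $y=\pm1$ and the loss is $\log(1+e^{-yx_h\theta})$.

**Lemma 12 (Prescribing a validation gap).** *Let $Q(\theta)=\prod_{l=0}^{d-1}(\theta^2-a_l)$, with $a_0=0$ and $a_l\in[0,1]$. Suppose every factor has modulus at least $\delta\in(0,1]$ on a set $\Theta\subset[-1,1]$. Then some $4d$ validation observations with features in $[0,1]$ make $V_2-V_1$ have the sign of $Q$, and modulus at least $(c\delta)^{4d}$, on $\Theta$.*

*Proof.* Two observations with feature $x$ and opposite labels have mean loss $\log2+\psi(x\theta)$, where $\psi(u)=\log\cosh(u/2)$ and $0\le\psi''\le1/4$. The product formula for $\cosh$ gives, for $|u|<\pi$,

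$$\chi(u):=u\psi'(u)=\sum_{j\ge1}\beta_ju^{2j},\qquad|\beta_j|=2\sum_{i\text{ odd}}(\pi i)^{-2j}\in[\pi^{-2j},1].$$

Write $Q=\sum_{j\ge1}q_j\theta^{2j}$, so that $|q_j|\le2^d$ and $q_j=0$ for $j>d$. Put $L=2d$, $C_0=32e^2\pi^2$ and $\eta=\delta/(4C_0)$. Solve the Vandermonde system

$$\sum_{l=1}^L\alpha_l(l/L)^j=\frac{q_j}{\beta_j\eta^j},\qquad1\le j\le L.$$

Each $\alpha_l$ pairs the right sides with the coefficients of the Lagrange polynomial for node $l/L$ among $0,1/L,\dots,1$. Those coefficients have absolute sum at most $(2L)^L/(l!(L-l)!)$. Summing over $l$ gives at most $(4e)^L$, so

$$\|\alpha\|_1\le(4e)^L(2\pi^2/\eta)^d=(C_0/\eta)^d=:M.$$

Let $b_l=\sqrt{\eta l/L}$. The series of $\sum_l\alpha_l\chi(b_l\theta)$ agrees with $Q$ through degree $2L$. For $|\theta|\le1$, the remainder is at most $M\sum_{j>L}\eta^j\le M\eta^L\le\delta^d/4$.

Set $\varepsilon=\delta^d/M^2$. For each $l$, include both labels with features $(b_l,(1+\varepsilon\alpha_l)b_l)\in[0,1]^2$. Taylor's theorem gives

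$$\Big|\frac L\varepsilon(V_2-V_1)-Q\Big|\le\frac{\delta^d}4+\frac{\varepsilon M^2}8<\frac{\delta^d}2.$$

On $\Theta$ we have $|Q|\ge\delta^d$. The gap therefore has the sign of $Q$ and modulus at least $\varepsilon\delta^d/(2L)\ge(c\delta)^{4d}$. ∎

*Proof of the lower bound in Theorem 4.* Use training features equal to one, with the type as label. At proportion $t$, the fit $\vartheta(t)$ solves $\sigma(\theta)+\theta=t$. Thus $\vartheta(1/2)=0$ and $4/5\le\vartheta'\le1$. Let

$$k=\min\Big\{\lfloor\sqrt n\rfloor,\ \Big\lfloor\frac{\log(1/\gamma)}{34\log n}\Big\rfloor\Big\}\ge1.$$

Apply Lemma 12 with $d=k+1$, with $a_l=\vartheta(u_l)^2$ for the levels (5), and with $\Theta=\{\vartheta(t):t>1/2\text{ attainable}\}$. Since $|x^2-y^2|\ge|x-y|^2$ for $x,y\ge0$, we may take $\delta=n^{-4}/7$. For large $n$, every gap on $\Theta$ then has modulus at least $n^{-17(k+1)}\ge\gamma$.

Every crossing in Lemma 11 has both proportions above $1/2$ and changes the sign of $Q$. It is therefore counted by $N_\gamma$, and $\mathbb EN_\gamma\ge ck\sqrt n$. ∎

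*Proof of Proposition 3.* Choose rationally independent $\tau_1,\dots,\tau_n\in(0,1)$. Their means $\bar\tau_S$ over nonempty subsets are distinct. Use positive labels and features $x_i=1-\varepsilon\tau_i$. The fit solves $\theta=|S|^{-1}\sum_{i\in S}x_i\sigma(-x_i\theta)$.

At $\varepsilon=0$, the solution is a number $\theta_0\in(0,1/2)$. The derivative of $x\sigma(-x\theta_0)$ at $x=1$ is $\sigma(-\theta_0)(1-\theta_0\sigma(\theta_0))>0$. The implicit function theorem gives

$$\theta(S)=\theta_0-\kappa\varepsilon\bar\tau_S+O(\varepsilon^2),\qquad\kappa>0.$$

For small $\varepsilon$, these fits are distinct and lie in $(0,1)$. Sort their squares, and place one root $a_l$ between consecutive values whenever the prescribed winner changes. Lemma 12 realizes the prescribed map or its complement. In the second case, exchange the two validation features. ∎

*Proof of Proposition 6.* Let $\beta$ be smooth, supported in $[-1,1]$, and equal to $e^{-1/u^2}\sin(1/u)$ for $0<|u|\le1/2$. For a small fixed $\varepsilon>0$, the function $\varphi(u)=u^2/2+\varepsilon\beta(u-3)$ is convex. Use the loss $\varphi(x_h\theta-y)$, training features $(1,1)$, and fair responses $y=\pm1$.

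Let $X_m$ be the sum of the first $m$ responses. Since $\varphi(u)=u^2/2$ for $|u|\le2$, the fit is $\theta=X_m/(2m)$. Take validation observations $((1,0),-3)$ and $((0,-1),3)$. Then $V_1-V_2=\varepsilon\beta(\theta)/2$. For $X_m\ne0$, candidate two wins exactly when $\sin(2m/X_m)>0$.

Suppose $0.9\sqrt m\le X_m\le\sqrt m$, an event whose probability is bounded below for large $m$. The next response moves the phase $2m/X_m$ by $\mp2m/X_m^2+o(1)$, and $2\le2m/X_m^2<2.5$. The two possible moves thus have opposite directions and lengths in $(\pi/2,\pi)$.

The winner is constant on alternating phase intervals of length $\pi$. Neither move can skip an interval, and the two destinations are more than $\pi$ apart. At least one move therefore changes the winner, so $\Pr\{h^*(D_{m+1})\ne h^*(D_m)\}\ge c$. By exchangeability, the same holds for the deletion of a uniformly chosen observation. ∎
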